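# Reaching a Noise-Shifted Stationary Point under the Polyak–Łojasiewicz Condition Can Take $2^{\Omega(\sqrt d)}$ Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private gradient tracking and primal–dual methods with decaying noise, the noise accumulates into a random vector $\tau$, and any common limit of the iterates solves $\nabla f(x)+\tau=0$. For strongly convex costs, gradient tracking approaches this point at a linear rate. We show that no comparable guarantee holds under the Polyak–Łojasiewicz (P–L) condition, even when the condition number is an absolute constant. Let the noise have size $\sigma$ and let the dimension $d$ be large. For every randomized algorithm that queries derivatives of $f$, there is such a cost on which, with high probability, the first $2^{\Omega(\sqrt d)}$ queries stay $\Omega(\sigma)$ away from every solution. For fixed $\delta>0$ and small $\alpha/\sigma$, reaching residual $\alpha$ can take $\Omega((\sigma/\alpha)^{2-\delta})$ queries already in dimension $O(\log^2(\sigma/\alpha))$. The exponent $2$ cannot be raised, and the dimension cannot be lowered to $o(\log(\sigma/\alpha))$. With $d^{1/3}$ and $\log^3$ in place of $\sqrt d$ and $\log^2$, the lower bounds extend to cost-independent perturbations with Hessian norm at most $1/2$ and gradient norm at least $\sigma$ at the minimizer.

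## I. Introduction

Distributed optimization asks $n$ agents to solve
$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1}$$
where only agent $i$ knows $f_i$. One way to protect the local costs is to add geometrically decaying Laplace noise to the states. Ding *et al.* [2] did this for gradient tracking. Xie *et al.* [1] allowed compressed messages and nonconvex costs in two algorithms, PGTC and PPDC. In these methods part of the noise accumulates into a vector $\tau$, so a common limit $x^\infty$ of the iterates must satisfy
$$\nabla f(x^\infty)+\tau=0.\tag{2}$$
The same equation underlies objective perturbation in private learning [5].

For strongly convex costs, linear convergence to $x^\infty$ is known [2]–[4]. Under the P–L condition, [1] proves linear convergence only to a neighborhood of the optimum. The discussion after Corollary 2 of [1] notes that the analysis does not recover (2), although the simulations there show linear convergence to $x^\infty$. We ask whether a better analysis, or a better algorithm, can supply the missing guarantee.

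This is a question of smoothed complexity [7], because the cost is fixed before the noise is drawn. In the worst case, finding a point with gradient norm $\alpha$ takes $\Omega(\alpha^{-2})$ queries [8]. This is now known even in fixed dimension $d\ge7$ [9]; see also [10]. Those instances are not designed to tolerate a shift much larger than $\alpha$. One can protect them by padding, so that little of the noise falls on the relevant coordinates. For isotropic noise of size $\sigma$, however, this needs $d\gtrsim(\sigma/\alpha)^2$, which leaves room for an algorithm using $\mathrm{poly}(d)\log(\sigma/\alpha)$ queries. The lower bound for P–L minimization [11] is itself logarithmic in the accuracy.

Random perturbations sometimes do help. Cortild and Cartis [12] obtained logarithmic dependence on the accuracy under random quadratic perturbations, for convex and radially monotone costs. On the negative side, Dereziński *et al.* [13] proved that oblivious perturbations do not remove the need for $\Omega(d)$ matrix–vector products in solving linear systems. Michel and Scott [14] proved a superpolynomial smoothed bound for a particular discrete local search. We know of no earlier smoothed lower bound for finding stationary points that is superpolynomial in the dimension and holds for all algorithms.

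Our results concern smooth P–L costs whose condition number is an absolute constant.

1. We construct hard costs that remain hard after a linear perturbation of norm at least $\sigma$ (Theorem 1). In the worst case over such costs, coming within $c\sigma$ of a solution of (2) takes $2^{\Omega(\sqrt d)}$ queries. Reaching a small residual $\alpha$ takes $\Omega((\sigma/\alpha)^{2-\delta})$ queries once $d\ge C_\delta\ln^2(\sigma/\alpha)$ (Corollary 1). The distance bound applies to PGTC and PPDC with any compressor and any parameters (Corollary 2).
2. In somewhat higher dimension, the same costs withstand any cost-independent perturbation with Hessian norm at most $1/2$ and gradient norm at least $\sigma$ at the minimizer. This includes quadratic and functional perturbations [6] that obey these two bounds.
3. For linear perturbations, gradient descent needs $O(\|\tau\|^2/\alpha^2)$ queries on our class. Under the noise of [1], it needs only $2^{O(d)}\log(\sigma/\alpha)$ queries with probability $0.9$ (Theorem 2). Thus the exponent is optimal, and the dimension at which hardness begins is located up to a square.

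Section II fixes the model. Section III gives the construction and the lower bounds, Section IV the upper bounds, and Section V the conclusion. All proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm. The letters $c,C,d_0$ denote positive absolute constants, which may differ between statements. The constants $c_\delta,C_\delta$ depend only on $\delta$.

## II. Preliminaries and Problem Formulation

### A. Cost Functions

Let $L$ be the absolute constant supplied by Lemma 3 below.

**Definition 1.** The class $\mathcal F_d$ consists of the $C^\infty$ functions $f:\mathbb R^d\to\mathbb R$ with $f(0)=0$ and
$$\|\nabla^2f(x)\|\le L,\qquad \|\nabla f(x)-x\|\le\tfrac14\|x\|\qquad\text{for all }x.$$

**Remark 1.** Integration along rays gives
$$\tfrac38\|x\|^2\le f(x)\le\tfrac58\|x\|^2.\tag{3}$$
Hence $0$ is the unique minimizer, and $\frac12\|\nabla f\|^2\ge\frac9{20}f$. The choice $f_1=\dots=f_n=f$ therefore satisfies Assumptions 1–3 of [1] with absolute constants. Equation (2) always has a solution, since $f(x)+\tau^\top x$ is coercive.

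### B. Accumulated Noise

Averaging the PGTC updates over the agents gives
$$\bar x_{k+1}=\bar x_k+\bar\xi_{x,k}-\eta\Big(\frac1n\sum_{i=1}^n\nabla f_i(x_{i,k})+\sum_{t<k}\bar\xi_{y,t}\Big),$$
where a bar denotes the network average and the $\xi$'s are the Laplace noises. A common limit thus satisfies (2) with $\tau=\sum_{t\ge0}\bar\xi_{y,t}$. For PPDC the same holds with $\tau=\omega\sum_{t\ge0}\bar\xi_{v,t}$. In both cases $\tau$ is independent of the costs. Write $\sigma_\tau^2=\mathbb E\|\tau\|^2$.

**Lemma 1.** *For PGTC and PPDC, $\Pr[\|\tau\|<\sigma_\tau/2]\le9/d$, and $\tau$ has a density bounded by $(\sqrt d/\sigma_\tau)^d$.*

The proof is in Appendix A.

### C. Algorithms and Perturbations

**Definition 2.** A function $Q\in C^2(\mathbb R^d)$ is a *perturbation of level $\sigma$* if $\|\nabla Q(0)\|\ge\sigma$ and $\|\nabla^2Q(x)\|\le\frac12$ for all $x$. It is *linear* if $Q(x)=\tau^\top x$. We set
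$$Z_\alpha=\{z:\ \|\nabla f(z)+\nabla Q(z)\|\le\alpha\}.$$

**Definition 3.** An *algorithm* is given $Q$ and chooses queries $x^1,x^2,\dots$ adaptively, possibly at random. At each query it receives the value and all derivatives of $f$. Its output counts as a query. Computation and memory are unrestricted.

With identical local costs, each iteration of PGTC or PPDC consists of $n$ queries, made at the points $x_{i,k}$.

## III. Lower Bounds for Perturbed P–L Costs

### A. Instance Description

Fix $\sigma>0$ and integers $M\ge2$, $J\ge1$, $d\ge MJ$. With a small absolute constant $c_0\le\frac1{10}$, put
$$\rho=\frac1{25\sqrt M},\qquad s_j=10c_0\sigma\rho^j,\qquad p=\Big\lfloor\frac d{MJ}\Big\rfloor,\qquad\Lambda=14000.$$
Choose disjoint blocks $B_{j,k}\subset\{1,\dots,d\}$ of size $p$, for $1\le j\le J$ and $1\le k\le M$.

Consider the complete $M$-ary tree of depth $J$. The depth of a node $v$ is $|v|$, and the children of a node $\pi$ are $\pi1,\dots,\pi M$. A node $v=\pi k$ of depth $j$ *uses* the block $B_{j,k}$ and has the feature
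$$u_v(x)=\frac\Lambda p\sum_{i\in B_{j,k}}\sin\Big(\frac{\sqrt p\,x_i}{\Lambda s_j}+\phi_{v,i}\Big).\tag{4}$$
The phases $\phi_{v,i}$ are independent and uniform on $[0,2\pi]$. Let $\chi_v(x)$ be the average of the squared cosines of the $p$ angles in (4). Then
$$s_j^2\|\nabla u_v\|^2=\chi_v\le1,\qquad s_j^2\|\nabla^2u_v\|\le1/\Lambda.\tag{5}$$

Fix a $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$, and $0<\psi'\le2$ on $(0,1)$. Let $\bar\psi=1-\psi$. Define $w$ and $h$, both vanishing at $-\infty$, by
$$w'(t)=32t\,\psi(t/\rho-1)\,\bar\psi(t-1),\qquad h'(t)=32\,\psi(t+2)\,\bar\psi(t-2).$$
Both functions are nondecreasing, and their second derivatives are bounded by an absolute constant. Moreover:

- $w,w'\le64$, $w=0$ on $(-\infty,\rho]$, and $w'(t)=32t$ on $[2\rho,1]$;
- $h\le160$, $h'\le32$, and $h'=32$ on $[-1,2]$.

For a non-leaf node $\pi$, define
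$$q_{\pi,k}=\sum_{l<k}\bar\psi(2u_{\pi l}-1),\qquad g_{\pi k}=\bar\psi(q_{\pi,k})\,\bar\psi(4u_{\pi k}-1),\qquad D_\pi=\bar\psi(q_{\pi,M+1}).$$
For a leaf, set $D_v=1$. Let $A_{\rm root}=1$ and $A_{\pi k}=A_\pi g_{\pi k}$, and put
$$T_v=\sum_{k=1}^Mw(u_{vk})+D_v\,h(u_v/\rho),\qquad\Phi=\sum_v\rho^{2|v|}A_vT_v.\tag{6}$$
In $T_v$, the sum is absent at leaves and the last term is absent at the root. The random cost is
$$f(x)=\tfrac12\|x\|^2+\psi\big(4\|x\|/\sigma-1\big)\,\Psi(x),\qquad\Psi(x)=-s_1^2\,\Phi(u(x)).\tag{7}$$
Its law depends on $M,J,d,\sigma$, but not on $Q$.

### B. Complexity Analysis

**Theorem 1.** *Every realization of (7) belongs to $\mathcal F_d$. Let $Q$ be a perturbation of level $\sigma$, and suppose that either*

*(a) $Q$ is linear and $d\ge C(MJ)^2\ln M$, or*

*(b) $d\ge C(MJ)^3\ln M$.*

*Set $\alpha=c_0\sigma\rho^{J+1}$. Then for every algorithm, with probability at least $1-M^{-J}$,*
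$$\operatorname{dist}(x^t,Z_\alpha)\ge c_0\sigma\rho\qquad\text{for all }t\le M^J.$$

The proof is in Appendix B. Taking $M=2$, or taking $M$ large, gives the two statements below. In both, the cost is fixed before $Q$ is drawn.

**Corollary 1.** *Let $Q$ be a random perturbation of level $\sigma$, with any distribution. Put $m=2$ if $Q$ is always linear, and $m=3$ otherwise. Fix an algorithm.*

*(i) If $d\ge d_0$, there is $f\in\mathcal F_d$ such that, with probability at least $0.99$, the first $2^{cd^{1/m}}$ queries are at distance at least $c\sigma$ from $Z_\alpha$, where $\alpha=\sigma2^{-Cd^{1/m}}$.*

*(ii) Let $\delta\in(0,1)$, $0<\alpha\le c_\delta\sigma$ and $d\ge C_\delta\ln^m(\sigma/\alpha)$. There is $f\in\mathcal F_d$ such that, with probability at least $0.99$, none of the first $c_\delta(\sigma/\alpha)^{2-\delta}$ queries lies in $Z_\alpha$.*

In particular, no algorithm solves (2) to residual $\alpha$ throughout $\mathcal F_d$ with $2^{o(\sqrt d)}\,\mathrm{polylog}(\sigma/\alpha)$ queries.

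### C. Consequences for PGTC and PPDC

**Corollary 2.** *Let $d\ge d_0$. Fix PGTC or PPDC with any network, compressor, stepsizes, noise parameters and initial states. There is $f\in\mathcal F_d$ such that, when $f_1=\dots=f_n=f$, with probability at least $1-10/d$,*
$$\|x_{i,k}-x^\infty\|\ge c\,\sigma_\tau$$
*for every agent $i$, every solution $x^\infty$ of (2), and every $k$ with $n(k+1)\le2^{c\sqrt d}$.*

Both corollaries are proved in Appendix C.

**Remark 2.** Suppose that all noises share the same parameters. On $\mathcal F_d$, Corollary 2 of [1] and (3) bound $\mathbb E\|\bar x_k-x^\infty\|^2$ for PGTC by a geometrically decaying term plus $O(n\sigma_\tau^2)$. For fixed $n$, our lower bound shows that an error of order $\sigma_\tau^2$ can persist for $2^{\Omega(\sqrt d)}$ iterations. Under strong convexity the error instead tends to zero at a linear rate [3, Theorem 1].

**Remark 3.** The hard cost depends on the noise level $\sigma$. Our constants are large and have not been optimized, so the bounds say nothing about the ten-dimensional experiments in [1]. They also concern a long finite horizon, not the asymptotic rate on a fixed instance.

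### D. Proof Sketch

Call a node finished when its feature is at least $1$. The gates $g$ activate the first unfinished child of an active node. The term $h$ starts to raise that child's feature once all of its own children are finished, and $w$ then takes over. As the feature rises, the subtree below it is switched off, and the next sibling reuses the same coordinates with new phases. In this way $MJ$ blocks carry a chain of at least $M^J$ tasks, whose phases an algorithm can discover only one task at a time.

The perturbation does not disturb this chain because the law of (4) is translation invariant. Wherever $Q$ moves the minimizer of the quadratic part, each feature is close to zero there and has a gradient of the expected size.

Three ideas are borrowed. Progress is tracked by the zero-chain argument of Carmon *et al.* [8]. The reuse of coordinates at decreasing scales is in the spirit of Klee and Minty [15]. Sinusoids with random phases are familiar from random Fourier features [16].

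## IV. Upper Bounds for Linear Perturbations

Let $z_0=0$ and $z_{k+1}=z_k-(\nabla f(z_k)+\tau)/L$. Let $K_\alpha$ be the first $k$ with $\|\nabla f(z_k)+\tau\|\le\alpha$.

**Theorem 2.** *Let $f\in\mathcal F_d$.*

*(i) For every $\tau$, $K_\alpha\le\frac43L\|\tau\|^2/\alpha^2$.*

*(ii) If $\tau$ is the accumulated noise of PGTC or PPDC and $\alpha\le\sigma_\tau/2$, then $K_\alpha\le C^d\ln(\sigma_\tau/\alpha)$ with probability at least $0.9$.*

The proof is in Appendix D.

**Remark 4.** Part (i) is the textbook descent bound, and it shows that the exponent in Corollary 1(ii) cannot exceed $2$. Part (ii) is a volume count in the spirit of Sard's theorem. It gives $K_\alpha=(\sigma_\tau/\alpha)^{o(1)}$ when $d=o(\log(\sigma_\tau/\alpha))$. Hence, unlike in the worst case [9], no fixed-dimensional family in our class stays polynomially hard under this noise.

## V. Conclusion

Under the P–L condition, private gradient tracking reaches its noise floor at a linear rate. In the worst case, further progress toward the noise-shifted stationary point is almost as slow as general nonconvex optimization. This holds for every algorithm with derivative access, already in polylogarithmic dimension. Two gaps remain. For linear perturbations, the dimension needed lies between $\log(\sigma/\alpha)$ and $\log^2(\sigma/\alpha)$. We also do not know whether the loss $\delta$ in the exponent can be removed in polylogarithmic dimension.

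## Appendix A. The Proof of Lemma 1

The coordinates of $\tau$ are i.i.d. with variance $\sigma_\tau^2/d$, and each is a convergent sum of independent centered Laplace variables. A Laplace variable satisfies $\mathbb EX^4=6(\mathbb EX^2)^2$, so such a sum satisfies $\mathbb EX^4\le6(\mathbb EX^2)^2$. Thus $\operatorname{Var}\|\tau\|^2\le5\sigma_\tau^4/d$, and Chebyshev's inequality bounds the probability by $80/(9d)$.

Each coordinate is log-concave, since log-concavity is preserved by convolutions and weak limits. A log-concave density on $\mathbb R$ with mean $0$ and variance $1$ is at most $1$ [17, Lemma 5.5]. Scaling and taking the product over coordinates gives the density bound. ∎

## Appendix B. The Proof of Theorem 1

### A. Supporting Lemmas

List the non-root nodes in post-order as $v_1,\dots,v_N$: subtrees are listed from left to right, and each node comes after its descendants. Then $M^J\le N\le2M^J$, and $v_N$ is the last child of the root. In Lemmas 2 and 4, the features are treated as independent real variables.

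**Lemma 2.**

*(i) Each node has at most one child with $g\ne0$. Hence the nodes with $A_v\ne0$ form a path from the root.*

*(ii) Wherever $g_v$ or $A_v$ vanishes, so do all of its derivatives.*

*(iii) If $i\ge2$ and $u_{v_{i-1}}\le\frac12$, then $A_{v_i}D_{v_i}=0$.*

*Proof.* If $u_{\pi k}\le\frac12$, then $q_{\pi,l}\ge1$ for all $l>k$. Therefore
$$u_{\pi k}\le\tfrac12\quad\Longrightarrow\quad D_\pi=0\ \text{ and }\ g_{\pi l}=0\text{ for all }l>k.\tag{8}$$
Since $g_{\pi k}\ne0$ forces $u_{\pi k}<\frac12$, this proves (i). Part (ii) holds because all derivatives of $\bar\psi$ vanish at its zeros.

For (iii), if $v_i$ is not a leaf, then $v_{i-1}$ is its last child, and (8) gives $D_{v_i}=0$. If $v_i$ is a leaf, it is the leftmost leaf of the subtree of some $\pi k$ with $k\ge2$, and $v_{i-1}=\pi(k-1)$. Then (8) gives $g_{\pi k}=0$, so $A_{v_i}=0$. ∎

**Lemma 3.** *For suitable absolute constants $c_0$ and $L$, every realization of (7) lies in $\mathcal F_d$.*

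*Proof.* View $q=q_{\pi,k}$ as a function of the features of the children of $\pi$. It is nonnegative, and its Hessian is diagonal with norm at most $C$. Hence $\|\nabla q\|^2\le2Cq$. The derivatives of $\bar\psi$ vanish for $q\ge1$. Therefore $g_{\pi k}$ and $D_\pi$ have gradients and Hessians of norm at most $C$ in these features, uniformly in $M$.

Siblings use disjoint blocks. So for any function $\Gamma$ of the features of $M$ siblings at depth $j$, (5) gives
$$\|\nabla_x\Gamma\|\le\frac{\|\nabla_u\Gamma\|}{s_j},\qquad\|\nabla_x^2\Gamma\|\le\frac{\|\nabla_u^2\Gamma\|+\|\nabla_u\Gamma\|_\infty}{s_j^2}.\tag{9}$$

Fix a point $x$ and a unit direction, and let $\partial$ denote the derivative in that direction. By Lemma 2, only the nodes on one path contribute to the derivatives of $\Psi$ at $x$. Write $A_j,T_j$ for the quantities of its node at depth $j$, whose contribution to $\Psi$ is $-s_{j+1}^2A_jT_j$.

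Let $e_j$ be the norm of the direction restricted to $\bigcup_kB_{j,k}$, with $e_0=e_{J+1}=0$. Put
$$b_j=e_{j+1}+\sum_{i\le j}\rho^{j-i}e_i.$$
Young's convolution inequality gives $\sum_jb_j^2\le9$. The factor $A_j$ is a product of one gate from each depth $i\le j$, and $1/s_i=\rho^{j-i}/s_j$. Using (9) and $\rho s_j=s_{j+1}$, we obtain
$$0\le A_j\le1,\qquad|\partial A_j|\le\frac{Cb_j}{s_j},\qquad|\partial^2A_j|\le\frac{Cb_j^2}{s_j^2},$$
$$0\le T_j\le CM,\qquad|\partial T_j|\le\frac{C\sqrt M\,b_j}{s_{j+1}},\qquad|\partial^2T_j|\le\frac{Cb_j^2}{s_{j+1}^2}.$$
Since $M\rho^2\le1$, the product rule yields
$$|\partial^2\Psi|\le C\sum_j\big(M\rho^2+\sqrt M\rho+1\big)b_j^2\le C.$$
In the same way, $\|\nabla\Psi\|\le C\sqrt Ms_1\le Cc_0\sigma$ and $|\Psi|\le CMs_1^2\le Cc_0^2\sigma^2$.

The cutoff in (7) has gradient $O(1/\sigma)$ and Hessian $O(1/\sigma^2)$. Hence $\|\nabla^2f\|\le L$ for an absolute constant $L$, and $\|\nabla f(x)-x\|\le\sigma/16$ when $c_0$ is small. Finally, $f(x)=\frac12\|x\|^2$ for $\|x\|\le\sigma/4$. Thus $\|\nabla f(x)-x\|\le\|x\|/4$ everywhere. ∎

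Define the *force* on a non-root node $v$ by $F_v=\rho^{2-2|v|}\,\partial\Phi/\partial u_v$, so that
$$\nabla\Psi=-\sum_vs_{|v|}^2F_v\nabla u_v.\tag{10}$$

**Lemma 4.** *Let $v=\pi k$. Then $|F_v|\le1400$, and $F_v=0$ if $A_\pi=0$. If $A_\pi=1$ and $u_{\pi l}\ge1$ for all $l<k$, then*
$$F_v\ge\begin{cases}w'(u_v)+\rho D_v\,h'(u_v/\rho),&u_v\le\frac14,\\ w'(u_v)-2,&u_v>\frac14.\end{cases}$$

*Proof.* Define $S_\pi=T_\pi+\rho^2\sum_lg_{\pi l}S_{\pi l}$, with $S=T$ at leaves. We have $0\le T_\pi\le64M+160\le144M$ and $\sum_lg_{\pi l}\le1$, so $0\le S_\pi\le150M$.

The function $\Phi$ equals $\rho^{2|\pi|}A_\pi S_\pi$ plus terms that do not contain $u_v$. The factor $A_\pi$ does not contain $u_v$ either. Hence
$$F_v=A_\pi\Big[w'(u_v)+h(u_\pi/\rho)\frac{\partial D_\pi}{\partial u_v}+\rho^2\sum_{l\ge k}\frac{\partial g_{\pi l}}{\partial u_v}S_{\pi l}+\rho\,g_vD_v\,h'(u_v/\rho)\Big],$$
where the second term is absent if $\pi$ is the root.

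The partial derivatives of $D_\pi$ and $g_{\pi l}$ have absolute value at most $8$. By Lemma 2, at most one term of the sum over $l$ is nonzero. The four terms are therefore bounded in absolute value by $64$, $1280$, $2$ and $1$.

Every term is nonnegative except the summand $l=k$. That summand is at least $-2$, and it vanishes for $u_v\le\frac14$. Under the last hypothesis of the lemma we have $q_{\pi,k}=0$, so $g_v=1$ whenever $u_v\le\frac14$. ∎

By Lemmas 2 and 4, at any point each block is used by at most one node with nonzero force.

We next define a family of *test pairs* $(v,z)$, in which the point $z$ is independent of the phases of $v$. Put $\zeta=\alpha/(MJs_1)=\rho^J/(10MJ)$. For a non-root node $v$, consider the functions
$$H(y)=\tfrac12\|y\|^2+Q(y)-\sum_{v'\in V}s_{|v'|}^2\,a_{v'}\,u_{v'}(y).\tag{11}$$
Here $V$ is any set of nodes that use distinct blocks, all different from the block of $v$, and $a_{v'}\in\zeta\mathbb Z\cap[-1400,1400]$. By (5), the Hessian of the sum is block diagonal with norm at most $1400/\Lambda=\frac1{10}$. Hence $\frac25I\preceq\nabla^2H\preceq\frac85I$.

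- In case (b), the test pairs are all pairs $(v,\arg\min H)$. They are indexed by at most $K=N\big(N(1+2800/\zeta)\big)^{MJ}$ choices, and $\ln K\le CMJ^2\ln M$.
- In case (a), $H$ separates over blocks, so every such minimizer equals $-\tau$ on the block of $v$. Since $u_v$ and $\chi_v$ depend only on that block, we use just the $K=N$ pairs $(v,-\tau)$. Here $\ln K\le2J\ln M$.

In either case, the hypothesis on $d$ ensures
$$p\ge32\Lambda^2\rho^{-2}\ln K.\tag{12}$$

Let $\mathcal G$ be the event that $u_v(z)\ge-\rho/2$ and $\chi_v(z)\ge\frac25$ for every test pair. Given $z$, the angles in (4) are independent and uniform modulo $2\pi$. By Hoeffding's inequality, the two conditions fail with probability at most $e^{-p\rho^2/(8\Lambda^2)}$ and $e^{-p/50}$, respectively. By (12), both are at most $K^{-4}$. Thus
$$\Pr[\mathcal G^c]\le2K^{-3}\le2N^{-3}.\tag{13}$$

**Lemma 5.** *On $\mathcal G$, let $x\in Z_\alpha$ and $v=\pi k$. If $A_\pi\ne0$ and $F_v\ge0$ at $x$, then $u_v(x)\ge F_v/8-\rho$.*

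*Proof.* For $\|y\|\le\sigma/2$ we have $\|\nabla f(y)+\nabla Q(y)\|\ge\sigma-\frac74\|y\|\ge\sigma/8>\alpha$. Hence $\|x\|>\sigma/2$, and the cutoff in (7) equals $1$ near $x$.

Evaluate all forces at $x$ and treat them as constants. Let $V$ be the set of nodes other than $v$ with nonzero force. Since $A_\pi\ne0$, none of them uses the block of $v$. Round their forces toward zero to multiples of $\zeta$, and form $H$ as in (11). Put $s=s_{|v|}$ and $G=H-s^2F_vu_v$.

As before, $\frac25I\preceq\nabla^2G\preceq\frac85I$. By (5) and (10),
$$\|\nabla G(x)\|\le\alpha+MJs_1\zeta=2\alpha.$$
Let $y$ minimize $G$ and let $z$ minimize $H$. Strong convexity gives $\|x-y\|\le5\alpha$, so
$$|u_v(x)-u_v(y)|\le5\alpha/s_J=\rho/2.$$

If $F_v=0$, then $y=z$, and the claim follows from $\mathcal G$. Otherwise, use $H(y)\ge H(z)$, the descent lemma for $G$, and $\nabla G(z)=-s^2F_v\nabla u_v(z)$ to get
$$s^2F_v\big(u_v(y)-u_v(z)\big)\ge G(z)-G(y)\ge\tfrac5{16}\|\nabla G(z)\|^2=\tfrac5{16}s^2F_v^2\chi_v(z).$$
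On $\mathcal G$ this gives $u_v(y)\ge F_v/8-\rho/2$, and the claim follows. ∎

**Lemma 6.** *On $\mathcal G$, every $x\in Z_\alpha$ satisfies $u_{v_N}(x)\ge1$.*

*Proof.* Fix $x\in Z_\alpha$. We prove the following by induction from the leaves upward: if $A_\pi=1$, then every child of $\pi$ has feature at least $1$, and $D_\pi=1$. For leaves there is nothing to prove.

Suppose that $A_\pi=1$, and that $v=\pi k$ is the first child with $u:=u_v(x)<1$. If $u\le\frac14$, then $A_v=1$, and so $D_v=1$ by induction. Lemmas 4 and 5 now exclude every value of $u$:

- If $u<-\rho$, then $F_v\ge0$, so $u\ge-\rho$.
- If $-\rho\le u\le2\rho$, then $F_v\ge32\rho$, so $u\ge3\rho$.
- If $2\rho<u<1$, then $F_v\ge24u$, because $32u-2\ge24u$ for $u>\frac14$. So $u\ge3u-\rho$, that is, $u\le\rho/2$.

Each case is a contradiction. Applying the statement to the root proves the lemma. ∎

### B. The Proof of Theorem 1

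Lemma 3 gives $f\in\mathcal F_d$. By conditioning on its randomness, we may assume that the algorithm is deterministic.

Let $f^{[t]}$ be obtained from (7) by replacing $u_{v_i}$ with the constant $0$ for all $i>t$. It depends only on the phases of $v_1,\dots,v_t$. We claim that
$$u_{v_i}(x)<\rho\ \text{ for all }i\ge t\quad\Longrightarrow\quad f=f^{[t]}\text{ near }x.\tag{14}$$
The strict inequalities persist near $x$. For $i>t$, the quantities $w(u_{v_i})$, $\bar\psi(2u_{v_i}-1)$ and $\bar\psi(4u_{v_i}-1)$ then take the same values as at $u_{v_i}=0$. The only other occurrence of $u_{v_i}$ is in the term $A_{v_i}D_{v_i}h(u_{v_i}/\rho)$. By Lemma 2(iii), this term vanishes in both $f$ and $f^{[t]}$. This proves (14).

Consider the simulated run in which the $t$-th query $\tilde x^t$ is answered using $f^{[t]}$. The point $\tilde x^t$ depends only on the phases of $v_1,\dots,v_{t-1}$. For $i\ge t$, Hoeffding's inequality and (12) give
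$$\Pr[u_{v_i}(\tilde x^t)\ge\rho]\le e^{-p\rho^2/(2\Lambda^2)}\le N^{-16}.$$
So with probability at least $1-N^{-14}$, we have $u_{v_i}(\tilde x^t)<\rho$ for all $1\le t\le i\le N$. On this event, (14) and induction on $t$ show that the real and simulated runs agree for $N$ queries. In particular, $u_{v_N}(x^t)<\rho$ for all $t\le N$.

Suppose that $\mathcal G$ also holds. By Lemma 6, $u_{v_N}\ge1$ on $Z_\alpha$. By (5), $u_{v_N}$ is $(1/s_1)$-Lipschitz. Hence
$$\operatorname{dist}(x^t,Z_\alpha)\ge(1-\rho)s_1\ge c_0\sigma\rho\qquad\text{for all }t\le N.$$
By (13), the total failure probability is at most $2N^{-3}+N^{-14}\le1/N\le M^{-J}$. ∎

## Appendix C. The Proofs of Corollaries 1 and 2

Draw $f$ from (7) independently of $Q$. Theorem 1 bounds the failure probability for each value of $Q$. By Fubini's theorem, some fixed realization of $f$ obeys the same bound when the probability is taken over $Q$ and the algorithm alone.

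*Corollary 1(i).* Take $M=2$ and $J=\lfloor c'd^{1/m}\rfloor$, with $c'$ small enough for Theorem 1 to apply. For $d\ge d_0$ we have $2^J\ge\max\{100,2^{cd^{1/m}}\}$ and $c_0\rho^{J+1}\ge2^{-Cd^{1/m}}$.

*Corollary 1(ii).* Take $M=\lceil625^{2/\delta}\rceil$, so that $\rho^{-(2-\delta)}\le M$. For $\alpha\le c_0\rho^2\sigma$, let $J\ge1$ be the largest integer with $\alpha\le c_0\sigma\rho^{J+1}$. Then $J\le\ln(\sigma/\alpha)$, so the hypothesis on $d$ suffices. By the maximality of $J$,
$$M^J\ge\rho^{-(2-\delta)J}\ge(c_0\rho^2\sigma/\alpha)^{2-\delta}.$$
The failure probability is at most $1/M<0.01$.

*Corollary 2.* Use the parameters of part (i) with $m=2$ and $\sigma=\sigma_\tau/2$. Condition on all Laplace noises and on the random seeds of the compressors. Then $\tau$ is fixed, and the run is a deterministic algorithm whose first $n(k+1)$ queries are the points $x_{i,t}$ with $t\le k$. Theorem 1(a) applies whenever $\|\tau\|\ge\sigma$. By Lemma 1, the total failure probability is at most $9/d+2^{-J}$, which is at most $10/d$ for $d\ge d_0$. Fix $f$ by Fubini's theorem as above. ∎

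## Appendix D. The Proof of Theorem 2

Let $f_\tau(z)=f(z)+\tau^\top z$ and $r_k=\|\nabla f_\tau(z_k)\|$. Step $k$ lowers $f_\tau$ by at least $r_k^2/(2L)$. We have $f_\tau(0)=0$, and (3) gives $f_\tau\ge-\frac23\|\tau\|^2$. This proves (i).

For (ii), Markov's inequality gives $\|\tau\|\le5\sigma_\tau$ with probability at least $0.96$. On this event, $f_\tau(z_k)\le0$ and (3) imply $\|z_k\|\le R:=14\sigma_\tau$, and hence $r_k\le23\sigma_\tau$.

For $0<\beta\le23\sigma_\tau$, let
$$I_\beta=\{k:\ \|z_k\|\le R,\ \beta<r_k\le2\beta\}.$$
Suppose that a ball of radius $\beta/L$ contains some $z_k$ with $k\in I_\beta$. On that ball $\|\nabla f_\tau\|\le4\beta$, so $f_\tau$ varies by at most $8\beta^2/L$. Each index in $I_\beta$ is followed by a decrease of at least $\beta^2/(2L)$. Hence the ball contains $z_k$ for at most $17$ indices $k\in I_\beta$.

The balls of radius $\beta/L$ centered at these iterates therefore cover each point at most $17$ times. They all lie in
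$$E_\beta=\{y:\ \|y\|\le R+\beta/L,\ \|\nabla f(y)+\tau\|\le3\beta\}.$$
Let $V_d\le(2\pi e/d)^{d/2}$ be the volume of the unit ball. Then
$$|I_\beta|\,V_d(\beta/L)^d\le17\operatorname{vol}(E_\beta).$$
By Lemma 1, a fixed $y$ lies in $E_\beta$ with probability at most $V_d(3\beta\sqrt d/\sigma_\tau)^d$. Integrating over $y$ gives
$$\mathbb E|I_\beta|\le17\,V_d\Big(\frac{3\sqrt d\,(LR+\beta)}{\sigma_\tau}\Big)^d\le C^d.$$

When $\|\tau\|\le5\sigma_\tau$, the time $K_\alpha$ is at most the sum of $|I_\beta|$ over the $O(\ln(\sigma_\tau/\alpha))$ values $\beta=2^l\alpha\le23\sigma_\tau$ with $l\ge0$. By Markov's inequality, this sum exceeds $20$ times the bound on its mean with probability at most $0.05$. This proves (ii). ∎
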